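# Improving on the 4/3 Bound for the Integrality Gap of a Smallest 2-Edge Connected Spanning Subgraph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the cut relaxation of the following problem has integrality gap at most $\frac97$:

> Among the 2-edge connected spanning subgraphs of a simple, unweighted, 2-edge connected graph, find one with the fewest edges.

The best bound in the literature is $\frac43$. If the graph has $n$ nodes and $m$ edges and the relaxation has value $L_z$, then our algorithm finds a solution with at most $L_z+\frac27(n-2)$ edges in time $O(nm)$. Ratios below $\frac97$ are known relative to the integer optimum, but they do not bound the integrality gap.

## 1 Introduction

Let $G=(V,E)$ be a simple 2-edge connected graph with $n\ge3$ nodes and $m$ edges. We write 2-ECSS for 2-edge connected spanning subgraph, and $\varepsilon(G)$ for the least number of edges in a 2-ECSS. Computing $\varepsilon(G)$ is NP-hard. The standard lower bound is the value of the *cut relaxation*,

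$$L_z(G)=\min\{x(E)\;:\;x\ge0,\ x(\delta(S))\ge2\ \text{ for all }\emptyset\ne S\subsetneq V\}.$$

The singleton cuts give $L_z(G)\ge n$. The *integrality gap* is the supremum of $\varepsilon(G)/L_z(G)$.

Khuller & Vishkin [11] gave a $\frac32$-approximation algorithm. Cheriyan, Sebő & Szigeti [4] obtained $\frac{17}{12}$ in time $O(nm)$, and their guarantee holds relative to $L_z$. They also showed that the $\frac43$ conjecture for the metric TSP would imply $\varepsilon\le\frac43L_z$. Sebő & Vygen [17] proved this inequality unconditionally. To our knowledge, no smaller bound has been published for general graphs. Boyd, Fu & Sun [3] showed that the gap is at least $\frac87$, and at most $\frac54$ for subcubic graphs.

We replace $\frac{17}{12}$ by $\frac97$ in the theorem of [4], keeping both the running time and the comparison with $L_z$. More precisely, Theorem 4.4 gives a 2-ECSS with at most $L_z(G)+\frac27(n-2)$ edges.

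A separate line of work compares the solution with $\varepsilon(G)$ only. With $\eta>0$ arbitrary, it has reached the ratios $\frac{118}{89}+\eta$ [6], $\frac{13}{10}+\eta$ [12], $\frac54$ [2], slightly less than $\frac54$ [7], and $\frac{59}{48}+\eta$ [9, 14]. We do not improve the best of these ratios. Those algorithms use exhaustive search on subgraphs of large constant size, and lower bounds derived from 2-matchings. Such bounds can exceed $L_z$, see [16]. For example, two triangles joined by three disjoint 2-edge paths form a graph with $L_z=9$ in which the 2-matching bound is 10.

We also start from a maximum 2-matching. We grow a path through its components and rotate the path in the manner of Pósa [15] until a cycle can be contracted. Most contractions yield two cuts that share no edge with each other or with the cuts of any other contraction. The analysis in [11] yields one such cut per cycle.

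The main difficulty is that $L_z$ does not pay for the path components of the 2-matching. We resolve this by showing that many disjoint cuts force a large 2-matching (Proposition 3.2). Hence the number of contractions and the number of paths cannot both be large.

Several ingredients have earlier sources. A search guided by a degree-constrained subgraph is used by Hunkenschröder, Vempala & Vetta [8], and repeated cycle contraction by Khuller, Raghavachari & Young [10]. Our use of nonadjacent path ends is modelled on the nonadjacent 3-ears of [4].

Section 2 collects three simple facts, and Section 3 has the results on 2-matchings. Section 4 presents and analyses the algorithm. Section 5 compares lower bounds and gives a bad example for the algorithm.

**A Reduction to Blocks.**

In Sections 3 and 4 we take $G$ to be 2-node connected. This loses nothing. Every cut of a block $B$ is a cut of $G$, so $\sum_BL_z(B)\le L_z(G)$. Also $\sum_B(|V(B)|-2)\le n-2$. Hence it suffices to solve each block and take the union of the solutions.

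## 2 Preliminaries

For $S\subseteq V$, the cut $\delta(S)$ consists of the edges with exactly one end in $S$. For a vector $x$ and an edge set $F$, we write $x(F)=\sum_{e\in F}x_e$. Let $t^+=\max(t,0)$.

The first two facts are known, see for instance [13] and [4, Fact 5.2]. We include the short proofs.

**Proposition 2.1** *The cut relaxation has an optimal solution $x$ with $x_e\le1$ for all $e$.*

**Proof:** Take an optimal $x$ that minimizes $\sum_e(x_e-1)^+$, and suppose $x_e>1$. By optimality, $e$ lies in a cut of weight 2. This cut is unique, because the symmetric difference of two such cuts would be a cut of weight at most $4-2x_e<2$. The cut contains another edge $f$, and $x_f<1$. Moving a small weight from $e$ to $f$ contradicts the choice of $x$. $\square$

**Proposition 2.2** *A 2-edge connected spanning multigraph made of $O(n)$ copies of edges of $G$ can be turned into a 2-ECSS with no more edges, in time $O(nm)$.*

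**Proof:** Delete a repeated copy of an edge. If the remaining copy becomes a cut edge, add another edge of $G$ across that cut. Repeat. $\square$

From now on, $x$ is a fixed solution as in Proposition 2.1, and $L=x(E)=L_z(G)$. Only the analysis uses $x$. The *excess* of a node $v$ is $\mathrm{ex}(v)=x(\delta(v))-2\ge0$. We have

$$\sum_{v\in V}\mathrm{ex}(v)=2(L-n).\tag{1}$$

**Fact 2.3** *If $S_1,\dots,S_t$ are disjoint nonempty sets whose union $S$ is not $V$, then $x(\delta(S_1)\cup\dots\cup\delta(S_t))\ge t+1$.*

**Proof:** The left side equals $\frac12\big(x(\delta(S))+\sum_ix(\delta(S_i))\big)$. $\square$

## 3 2-Matchings and a New Inequality for $L_z$

A *2-matching* is a set $M\subseteq E$ with at most two edges at each node. Let $\nu$ be the maximum size of a 2-matching. The components of $(V,M)$ are cycles and paths, where an isolated node counts as a path. There are exactly $n-|M|$ paths. We call a path *odd* or *even* according to its number of **nodes**.

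A *fractional 2-matching* is a vector $y\in[0,1]^E$ in which every node has *degree* $y(\delta(v))\le2$. The first half of the next proof adapts an argument on fractional matchings due to Uhry [18] and Balas [1].

**Proposition 3.1** *A maximum 2-matching with at most $L-n$ odd paths can be computed in time $O(nm)$.*

**Proof:** Call a fractional 2-matching $y$ *basic* if its values lie in $\{0,\frac12,1\}$ and the edges of value $\frac12$ form node-disjoint odd cycles. We call these the *half-cycles*, and denote their number by $h(y)$. All degrees of a basic $y$ are integers.

A half-cycle $C$ can be rounded at a node $t$ in two ways. To *round down*, give value 1 to the perfect matching of $C-t$ and value 0 to the other edges of $C$. To *round up*, do the opposite. The degree of $t$ changes by $-1$ or $+1$, respectively, and no other degree changes.

*Step 1.* We find a basic $y$ that is a maximum fractional 2-matching and satisfies

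$$y(E)-h(y)/2\ge\nu.\tag{2}$$

Start with the incidence vector of a maximum 2-matching, which can be found in time $O(nm)$ [5].

Suppose that $y$ is not maximum. Regard $y$ as a flow in the bipartite double cover of $G$, and take an augmenting path. It gives a walk $u_0,\dots,u_\ell$ in $G$, with $\ell$ odd, such that:

- $u_0$ and $u_\ell$ have degree less than 2;
- the edges have, alternately, value less than 1 and value greater than 0;
- no node occurs at two positions of the same parity.

Let $j$ be the first index such that $u_j$ lies on a half-cycle, or $u_j$ repeats an earlier node, or $j=\ell$. The first $j$ edges have integer values. To *flip* an edge means to exchange the values 0 and 1.

- If $u_j$ lies on a half-cycle, flip the first $j$ edges. Round that cycle at $u_j$, down if $j$ is odd and up if $j$ is even.
- If $u_j=u_i$ with $i<j$, flip the first $i$ edges. Give value $\frac12$ to the edges of the odd cycle $u_i,\dots,u_j$.
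- Otherwise flip the whole walk.

The degree of $u_0$ rises by one, and in the last case so does the degree of $u_\ell$. Other degrees do not change. Thus $y$ stays basic, $y(E)$ rises by at least $\frac12$, and $h(y)$ rises by at most one. So (2) is preserved. There are at most $2n$ augmentations, each taking time $O(m)$.

Let $y^*$ be the final vector. Lowering $x$ by at most the total excess gives a fractional 2-matching. Hence (1) implies $y^*(E)\ge2n-L$.

*Step 2.* We remove the half-cycles. Each node of a half-cycle meets exactly one edge of value 1, since otherwise rounding up there would improve $y^*$. This property persists during the step.

Take a half-cycle $C$. Each of its nodes is an end of a maximal path of edges of value 1. Since $C$ is odd, one such path $Q$ has exactly one end $t$ on $C$. If the other end of $Q$ lies on another half-cycle, round that cycle down at this end. Then proceed as follows.

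- If $Q$ is even, round $C$ down at $t$.
- If $Q$ is odd, round $C$ up at $t$ and give value 0 to the edge of $Q$ at $t$.

Now $Q$ or $Q-t$ is an even path component. It meets no remaining half-cycle, so it never changes again. It contains every node whose degree has changed. The value $y(E)$ falls by $\frac12$ for each half-cycle removed, so (2) is preserved.

We end with a 2-matching of size $\nu$. The nodes of its odd paths have the same degrees as in $y^*$. So each odd path contributes 2 to $\sum_v(2-y^*(\delta(v)))=2(n-y^*(E))$. Hence there are at most $n-y^*(E)\le L-n$ odd paths. $\square$

We use two kinds of *certificate*. In both, $S$ is a nonempty proper subset of $V$.

- A *plain* certificate is a set $S$. Its edge set is $\delta(S)$ and its *value* is 2.
- A *pointed* certificate is a pair $(S,z)$ with $z\in S$ and $|S|\ge2$. Its edge set is $\delta(S)\cup\delta(z)=\delta(S-z)\cup\delta(z)$ and its *value* is 3.

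By Fact 2.3, the edge set of a certificate has $x$-weight at least its value. So edge-disjoint certificates have total value at most $L$. The next bound is stronger when $L$ is close to $n$ and $\nu$ is small.

**Proposition 3.2** *Certificates with pairwise disjoint edge sets have total value at most $\nu+2(L-n)$.*

**Proof:** Keep only the edges of the certificates. Colour each node by the parity of the number of certificate sets $S$ that contain it. An edge in one of the cuts $\delta(S)$ lies in no other, so its ends have different colours. Any other remaining edge joins the point $z$ of a pointed certificate $(S,z)$ to $S-z$. It lies in none of the cuts, so its ends have the same colour.

By disjointness, the points are distinct and pairwise nonadjacent. Split each point $z$ into two nodes. One takes the edges to $S-z$ and receives the opposite colour. The other takes the edges to $V-S$ and keeps the colour of $z$. The resulting graph is bipartite. Give capacity 1 to the new nodes and capacity 2 to all others.

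The *overload* of a node is the amount by which its $x$-degree exceeds its capacity, if it does. An unsplit node $v$ has overload at most $\mathrm{ex}(v)$.

For a pointed certificate $(S,z)$, let $a$ and $c$ be the weights of the edges from $z$ to $S-z$ and to $V-S$. Put $t=\max(0,1-a,1-c)$. Since $a+c=2+\mathrm{ex}(z)$, the two copies of $z$ have total overload

$$(a-1)^++(c-1)^+=\mathrm{ex}(z)+t.$$

The edge set of this certificate has weight

$$a+x(\delta(S))=c+x(\delta(S-z))\ge2+\max(a,c)\ge3+t.$$

Lower $x$ until no overload remains, losing at most the total overload. By (1), the remaining weight is at least the total value minus $2(L-n)$. Recall that $x\le1$. By integrality of bipartite flows, some set of at least this many edges respects the capacities. That set is a 2-matching of $G$. $\square$

## 4 Approximating $\varepsilon$ via 2-Matchings

The algorithm builds a multiset $F$ of edges, initially empty, and a *core* $K\subseteq V$. The nodes that have not yet been reached are partitioned into cycles and paths, called *pieces*. The *price* of a piece is 0 for a cycle, 1 for an even path, and 3 for an odd path.

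Start with the components of the 2-matching of Proposition 3.1. Remove one node, either from a cycle or from the end of a path, and let it form $K$. This raises the total price by at most 3, so

$$\text{initial total price}\le(n-\nu)+2(L-n)+3.\tag{3}$$

The algorithm runs in *rounds* until $K=V$. A round chooses a component $W$ of $G-K$ and maintains a partition of $V$ into *cells*. Initially the cells are the *root* $R=V-W$ and the single nodes of $W$. A cell other than $R$ is *light* if it is a single node, and *heavy* otherwise.

Let $H$ be the simple graph on the cells in which two cells are adjacent if an edge of $G$ joins them. The round also maintains a path $P=v_0,v_1,\dots,v_p$ in $H$ with $v_0=R$. Initially $p=0$. The cells off $P$ are called *unvisited*. The following holds throughout.

**Property (β)**

(i) $H$ is connected and has no cut node.

(ii) Each cell contains a *kernel*, which is a component of $(V,F)$ that is 2-edge connected or a single node. Every edge of $G$ leaving the cell starts in its kernel.

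(iii) Unvisited cells are light. The pieces partition the nodes that lie in no kernel of a cell of $P$. These nodes are isolated in $(V,F)$.

At the start of a round, the kernel of $R$ is $K$. Part (i) holds because $W$ is connected and $G$ is 2-node connected. By (ii), a piece that contains an unvisited cell consists of unvisited cells.

The round repeats three steps.

**Extend.** Suppose $v_p$ has an unvisited neighbour $u$, in the piece $Q$. If $Q$ is a cycle, append all its nodes to $P$ in cyclic order, starting at $u$. If $Q$ is a path, append the subpath from $u$ to one of its ends. The rest of $Q$, if any, remains a piece.

If $Q$ is an even path, choose the end so that an even number of nodes is left. This is possible because the sizes of the two possible remainders add up to $|V(Q)|-1$. Consequently, the price of a piece never rises.

**Rotate.** Suppose $v_p$ has no unvisited neighbour. Let $i$ be the least index such that $v_i$ is adjacent to $v_p$. Let $Z$ be the cycle $v_i,\dots,v_p,v_i$. If $i=p-1$, then $Z$ uses one edge twice. A cell of $Z$ is *inner* if all its neighbours lie in $Z$. In particular, $v_p$ is inner.

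A Hamiltonian path of the subgraph induced by $Z$ is *useful* if

- it starts at $v_i$ or, when $i=1$, at any neighbour of $R$; and
- it ends at a cell that is not inner.

Search for a useful path as in Lemmas 4.1 and 4.2 below. If one is found, substitute it for $v_i,\dots,v_p$. The new end of $P$ has an unvisited neighbour or gives a smaller value of $i$.

**Contract.** If no useful path is found, add to $F$ one edge of $G$ for each edge of $Z$. This joins the kernels of the cells of $Z$ into one 2-edge connected component.

If $i=0$, the contraction is *final*. The new component becomes $K$, and the round ends.

If $i\ge1$, the contraction is *proper*. The cells of $Z$, together with all components of $H-Z$ that do not contain $R$, are merged into one cell $b$. Its kernel is the new component of $(V,F)$. The path $P$ becomes $v_0,\dots,v_{i-1},b$.

A proper contraction preserves (β). The merged components of $H-Z$ consist of unvisited cells, whose pieces wait for later rounds. They have no neighbours outside $b$, which gives (ii). The cell $b$ is not a cut node by construction, and merging cells cannot turn another cell into a cut node.

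**Lemma 4.1** *We can find a useful path, or conclude that one of the following holds:*

*(a) $Z-v_i$ contains two nonadjacent inner cells;*

*(b) $i=0$, and $Z$ contains every cell of $H$.*

**Proof:** Write $z_0,\dots,z_\ell$ for $v_i,\dots,v_p$. If $z_h$ is adjacent to $z_\ell$, then

$$z_0,\dots,z_h,z_\ell,z_{\ell-1},\dots,z_{h+1}$$

is a Hamiltonian path on $Z$. Let $j\ge1$ be the least index such that $z_j$ is not adjacent to $z_\ell$, allowing $j=\ell$. Test the paths with $0\le h<j$. If none is useful, then $z_1,\dots,z_j$ are inner.

If $j<\ell$, then $z_j$ and $z_\ell$ give (a). If $j=\ell$, then $z_0$ would separate $z_1,\dots,z_\ell$ from any cell outside $Z$. By (β)(i) there is no such cell, so (b) holds. $\square$

The algorithm applies the next lemma, with one choice of $w$, whenever its hypothesis holds and Lemma 4.1 has found no useful path.

**Lemma 4.2** *Suppose that $i=1$ and that $R$ has a neighbour $w$ in $Z$ other than $v=v_1$. We can find a useful path, or conclude that one of the following holds:*

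*(c) $Z$ contains three distinct inner cells $s,u,u'$ such that $s$ is adjacent to neither $u$ nor $u'$;*

*(d) $Z$ is a 4-cycle $v,s,w,s'$, where $s$ and $s'$ are inner and nonadjacent.*

**Proof:** Orient $Z$, and write $c^+$ and $c^-$ for the successor and predecessor of a cell $c$. Neither $v$ nor $w$ is inner. Assume that none of the paths named below is useful.

The paths that go around $Z$ from $v$ or from $w$ show that $v^+,v^-,w^+,w^-$ are inner. So $v$ and $w$ are not consecutive on $Z$. If $v^+$ were adjacent to $w^+$, then

$$v,v^-,\dots,w^+,v^+,\dots,w$$

would be useful. Hence $v^+$ is not adjacent to $w^+$. Symmetrically, $v^-$ is not adjacent to $w^-$.

Suppose first that $v^+$ is adjacent to $v^-$. The path $v,v^+,v^-,\dots,v^{++}$ shows that $v^{++}$ is inner, so $v^{++}\ne w$. If $v^{++}$ were adjacent to $w^+$, then

$$v,v^+,v^-,\dots,w^+,v^{++},\dots,w$$

would be useful. So (c) holds with $s=w^+$, $u=v^+$ and $u'=v^{++}$.

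Now suppose that $v^+$ is not adjacent to $v^-$. If $w^+\ne v^-$, then (c) holds with $s=v^+$, $u=v^-$ and $u'=w^+$. The case $w^-\ne v^+$ is symmetric. If $w^+=v^-$ and $w^-=v^+$, then (d) holds. $\square$

We now count the contractions. For a contracted cycle $Z$, let $E_Z$ be the set of all edges of $G$ that join two distinct cells of $Z$. By (β)(ii), the ends of such an edge lie in different components of $(V,F)$ before the contraction, and in the same component afterwards. Therefore the sets $E_Z$ are pairwise disjoint over the whole run.

To each contraction we assign certificates whose edge sets are disjoint subsets of $E_Z$. The *score* of the contraction is $x(E_Z)$ plus the total value of these certificates.

Any inner cell $s\ne R$ gives a plain certificate. Two inner cells $u,u'\ne R$, with $u$ light, give the pointed certificate $(u\cup u',u)$. In case (a) we therefore have two plain certificates with disjoint edge sets, and a score of at least $4+4=8$. This applies to every proper contraction.

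**Lemma 4.3** *Consider a round with $k$ proper contractions. Let $D$ be the decrease of the total price during the round, and let $X$ be the total excess of the nodes that it adds to $K$. The certificates can be chosen so that the total score $\sigma$ of its $k+1$ contractions satisfies*

$$\sigma+D+X\ge7(k+1).$$

**Proof:** Each proper contraction scores at least 8, and $D,X\ge0$. So it is enough that the final contraction scores at least $7-k-D-X$. This is clear in case (a).

Suppose that the final contraction is in case (b), with $\ell$ cells besides $R$. All of them are inner, and $x(E_Z)\ge\ell+1$ by Fact 2.3. At most $k$ of them are heavy. If $k=0$, then they are the nodes of $W$, and all pieces in $W$ are used up.

*Case $\ell\ge3$.* If some cell is light, a pointed certificate gives a score of at least $4+3=7$. Otherwise $k\ge3$, and a plain certificate gives at least $4+2=6$.

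*Case $\ell=2$.* If both cells are heavy, then $k\ge2$ and the score is at least $3+2=5$. Otherwise the score is at least $3+3=6$, which suffices if $k\ge1$. If $k=0$, then $W$ has two nodes. Its pieces are then paths, so $D\ge1$.

*Case $\ell=1$.* The score is at least $2+2=4$. This suffices if $k\ge3$. It also suffices if $k=0$, because then $W$ is a one-node piece and $D=3$.

There remains $\ell=1$ with $k\in\{1,2\}$. So far we have $\sigma\ge8k+4$, and two more units will finish the proof.

Let $Z$ now denote the cycle of the last proper contraction, and consider $H$ just before that contraction. Only two cells are left afterwards. Hence $i=1$, and all neighbours of $R$ lie in $Z$. By (β)(i), $R$ has at least two neighbours. So Lemma 4.2 was applied, and (c) or (d) holds. Since $k\le2$, at most one cell of $Z$ is heavy.

In case (c), we may assume that $u$ is light. Use the certificates $s$ and $(u\cup u',u)$ for this contraction. Their edge sets are disjoint, so its score is at least $5+5=10$ instead of 8.

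In case (d), each of $R,s,s'$ has exactly the neighbours $v$ and $w$. Their three cuts are disjoint, so $x(\delta(v))+x(\delta(w))\ge6$. If $v$ and $w$ are both light, then $X\ge2$.

Otherwise $k=2$ and $\{v,w\}=\{b,c\}$, where $b$ was created by the first contraction and $c$ is light. Consider the moment just after that contraction. The graph $H$ was already the present one, and $P$ ended at $b$. If $s$ was on $P$, then its two neighbours on $P$ were $c$ and $b$. The same holds for $s'$. So at most one of $s,s'$ was on $P$.

- If $c$ was on $P$, then an unvisited cell among $s,s'$ was a piece by itself.
- If $c$ was unvisited, then so were $s$ and $s'$. Either one of these two was a piece by itself, or the path $s,c,s'$ was a piece.

In each case some odd path piece lay entirely in $Z$. It was used up during the round, so $D\ge3$. $\square$

**Theorem 4.4** *Given a simple 2-edge connected graph $G$ with $n\ge3$ nodes and $m$ edges, one can find in time $O(nm)$ a 2-ECSS $(V,E')$ with*

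$$|E'|\le L_z(G)+\tfrac27(n-2)<\tfrac97L_z(G).$$

**Proof:** By Section 1, we may assume that $G$ is 2-node connected. Let $q$ be the total number of contractions. A contraction of $t$ cells adds $t$ edges to $F$ and lowers the number of components of $(V,F)$ by $t-1$. So at the end $|F|=n-1+q$.

Sum Lemma 4.3 over all rounds. The sets $E_Z$ are disjoint, so their weights add up to at most $L$, and Proposition 3.2 applies to all the certificates together. With (3) and (1), we get

$$7q\le L+\big[\nu+2(L-n)\big]+\big[n-\nu+2(L-n)+3\big]+2(L-n)=7L-5n+3.$$

Thus $|F|\le L+\frac27(n-2)$. Proposition 2.2 turns $F$ into a 2-ECSS. The strict inequality follows from $n\le L$.

It remains to bound the time spent in the rounds. There are at most $n$ extensions and at most $n$ contractions. We show that the rotations between two consecutive such events take time $O(m)$ in total.

First build $H$. For each cell, record whether it has an unvisited neighbour, and record its earliest neighbour on $P$. A rotation does not move the cells that precede $Z$, and $i$ decreases from one rotation to the next. So the cells of $Z$ always form a final segment of the initial order, and testing whether a cell is inner takes constant time.

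Store $P$ as an unoriented linked list. Then one application of Lemma 4.1, including the change to $P$, takes time proportional to the degree of the end cell. That cell remains inner as $Z$ grows, so it does not become the end again before the next event. These applications therefore take time $O(m)$ together. Lemma 4.2 is applied at most once between two events, in time $O(m)$. $\square$

## 5 Conclusions

### 5.1 Lower Bounds for $\varepsilon$ and the Relation to the TSP

Theorem 5.1 of [4] shows that the ear bound $L_\varphi$ and the component bound $L_c$ of that paper satisfy $L_\varphi\le L_c\le L_z$. Theorem 4.4 continues this chain:

$$L_\varphi\le L_c\le L_z\le\varepsilon\le L_z+\tfrac27(n-2).$$

Together with the examples of [3], it gives the following.

**Corollary 5.1** *For simple unweighted graphs, the integrality gap of the cut relaxation lies between $\frac87$ and $\frac97$.*

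No bound below $\frac43$ can be obtained by bounding the length of a TSP tour. If two nodes are joined by three long disjoint paths of equal length, then $L_z\le n+1$, while every tour has length at least $\frac43n-O(1)$.

### 5.2 A Bad Example

We do not know whether our analysis is tight, but the algorithm's ratio is at least $\frac54$. Take a cycle $a_1,\dots,a_t$ and disjoint triangles $T_1,\dots,T_t$, where $t\ge3$. Join one node of $T_j$ to $a_j$ and another to $a_{j+1}$, with indices modulo $t$. The graph is Hamiltonian, so $\varepsilon=L_z=4t$.

The cycle and the triangles form a maximum 2-matching. Starting from $K=\{a_1\}$, the first round may traverse $a_2,\dots,a_t$ and $T_t$, rotate, traverse $T_1$, and contract. Each of the other $t-2$ triangles then needs its own round. The output has $5t-2$ edges.
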